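\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the sample complexity of superstructure estimation for Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the graph of a Gaussian graphical model can be chosen from fewer samples if it may contain many superfluous edges. The true graph has $p$ vertices and maximum degree $d$, and nothing is assumed about edge strengths or eigenvalues. We show that there is essentially no such tradeoff. For every $\epsilon>0$, there is a constant $d$ such that $p^{1/2-\epsilon}$ samples do not suffice to discard even an $\epsilon$ fraction of the vertex pairs: in the worst case, every Gaussian distribution on the remaining graph is arbitrarily far from the truth in KL divergence. Conversely, with $O(\sqrt{pd})$ samples, maximum likelihood finds a graph of degree $d$ whose misspecification is uniformly bounded. When $d$ grows polynomially in $p$, the upper and lower bounds match up to a constant factor. The lower bound is built from sparse linear codes in which each symbol has many nearly disjoint recovery sets.
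\end{abstract}

\section{Introduction}

Gaussian graphical models describe the dependence among $p$ variables through the zero pattern of the inverse covariance matrix. They are usually estimated in two steps: a graph is selected, and the parameters are then fitted on that graph. If the true graph is sparse and its edges are strong enough, the first step needs a number of samples that is only logarithmic in $p$ \cite{MeiBue06,RavEtal11,MisEtal20,KelEtal20}.

The two kinds of error in the first step have different consequences. A superfluous edge adds one parameter to the second step. A missing edge makes the model misspecified, and Jog and Loh \cite{JogLoh15} showed that the resulting KL divergence is at least the conditional mutual information across that edge. It is therefore natural to aim for a \emph{superstructure}, a graph that is allowed to be much larger than the true one. Jog and Loh suggested that larger superstructures should be obtainable from fewer samples, at the price of a more expensive fit, and they posed the problem of making this tradeoff rigorous.

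In this paper, we study the problem using their measure of misspecification. Suppose the true graph has maximum degree $d$. How many samples are needed to select a graph with at most $M$ edges whose model is within a bounded KL divergence of the truth? The complete graph needs no samples. Our main result is that any budget below a $1-\epsilon$ fraction of the complete graph needs nearly $\sqrt{pd}$ samples. We also show that $O(\sqrt{pd})$ samples suffice for the smallest natural budget, $M=pd/2$. For bounded degree, the number of parameters that the second step must retain thus stays of order $p^2$ up to $p^{1/2-\epsilon}$ samples, and it is of order $p$ at $O(\sqrt p)$ samples.

Superstructures have been used in several earlier works. Luo et al.\ \cite{LuoEtal14} obtain one by thresholding correlations, under conditions on the marginal correlations, and Vats and Nowak \cite{VatNow14} use one to decompose the selection problem. Existing information-theoretic lower bounds concern exact recovery \cite{WanEtal10} or lists of candidate graphs \cite{VatMou11}, and they are logarithmic in $p$ for fixed degree and edge strength. Without assumptions on the parameters, Devroye et al.\ \cite{DevEtal20} learn the distribution in total variation from $O(pd\log p)$ samples. The maximum likelihood estimator already exists with $O(d)$ samples \cite{GroSul18,BerEtal24}, but existence gives no bound on its error. We are not aware of an earlier polynomial lower bound for selecting a dense graph with bounded misspecification.

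Our proofs borrow from two other areas. Forcing variables onto the kernel of a large sparse matrix, and splitting a vertex into copies, are standard devices in the study of Colin de Verdi\`ere parameters and Gram dimension \cite{CdV98,LauVar14}. Codes with many disjoint recovery sets were developed for distributed storage and private information retrieval \cite{IshEtal04,FazEtal15}. The new step is to use such a code to let \emph{any} pair of variables take part in a linear relation that the sample cannot reveal, while all degrees stay bounded.

Section~\ref{SecBackground} formulates the problem. Section~\ref{SecMain} states the lower and upper bounds. Section~\ref{SecExt} describes the construction and treats graphs of degree three and models with strong edges. We discuss limitations and open questions in Section~\ref{SecDisc}. Proofs are given in the appendices.

\noindent\textbf{Notation:} We write $c$ and $C$ for positive constants, which may change between occurrences and are universal unless stated otherwise. For matrices, $\langle A,B\rangle=\tr(A^TB)$, the Frobenius norm is $\|A\|_F$, and $\preceq$ is the semidefinite order. We identify a symmetric matrix with its quadratic form. Its graph joins $i\ne j$ when the $(i,j)$ entry is nonzero, and its degree is the maximum degree of this graph.

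\section{Background and problem setup}
\label{SecBackground}

For $\Theta\succ0$, let $q_\Theta$ be the density of $N(0,\Theta^{-1})$. For a graph $H$ on $\{1,\dots,p\}$, let $\cP(H)$ be the set of positive definite matrices whose graph is contained in $H$. Let $\cP_d$ be the set of positive definite matrices of degree at most $d$, where $1\le d<p$. We observe $n\ge1$ independent samples from $q_{\Ts}$, for an unknown $\Ts\in\cP_d$. An \emph{$(n,M)$-procedure} is a possibly randomized rule that maps the samples to a graph $\Hhat$ with at most $M$ edges.

Since edges may be arbitrarily weak, we do not ask that $\Hhat$ contain all of them. Following \cite{JogLoh15}, we measure the quality of a graph $H$ by
\[
KL(\Ts;H):=\min_{\Theta\in\cP(H)}KL(q_{\Ts}\|q_\Theta).
\]
This vanishes if $H$ contains the true graph. Note that the procedure is not asked to find the minimizing parameters.

We will also use the Bhattacharyya distance. If $\nu_1,\dots,\nu_p$ are the eigenvalues of $(\Ts)^{-1}\Theta$, it equals
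\[
B(\Ts,\Theta):=-\log\int\sqrt{q_{\Ts}q_\Theta}=\frac12\sum_{i=1}^p\log\cosh\Big(\frac{\log\nu_i}{2}\Big).
\]
We set $B(\Ts;H):=\min_{\Theta\in\cP(H)}B(\Ts,\Theta)$. Since $|x|-\log2\le\log\cosh x\le|x|$, we have, with $R=4\beta+2$,
\begin{equation}
\label{EqSandwich}
B(\Ts,\Theta)\le\beta\ \Longrightarrow\ e^{-R}\Ts\preceq\Theta\preceq e^R\Ts\ \Longrightarrow\ B(\Ts,\Theta)\le pR/4.
\end{equation}
The two measures of misspecification are therefore bounded or unbounded together:
\begin{equation}
\label{EqCompare}
2B(\Ts;H)\le KL(\Ts;H)\le p\,\big(4B(\Ts;H)+2\big).
\end{equation}
The first inequality is Jensen's, and the second follows by evaluating the KL divergence at $e^{-R}\Theta$.

We call the pair $(n,M)$ \emph{$\epsilon$-hard for degree $d$} if, for every $\beta<\infty$, there is a prior on $\cP_d$ under which every $(n,M)$-procedure satisfies
\[
\Prob\big(B(\Ts;\Hhat)\le\beta\big)\le\epsilon .
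\]
Here $\beta$ is chosen after $p$, $d$, and $n$. In particular, for each procedure and each $\beta$, some $\Ts\in\cP_d$ gives $KL(\Ts;\Hhat)>\beta$ with probability at least $1-\epsilon$.

\section{Main results and consequences}
\label{SecMain}

We begin with the lower bound, which is our main result.

\begin{theorem}
\label{ThmLower}
For every $\epsilon\in(0,\frac12)$, there are constants $d_0$ and $c>0$, depending only on $\epsilon$, with the following property. For all sufficiently large $p$ and all $d_0\le d<p$, the pair $(n,M)$ is $\epsilon$-hard for degree $d$ in each of these cases:
\begin{enumerate}
\item[(a)] $M\le(1-\epsilon)\binom p2$ and $n\le p^{-\epsilon}\sqrt{pd}$;
\item[(b)] $M\le(1-\epsilon)\binom p2$, $n\le c\sqrt{pd}$, and $d\ge p^\epsilon$;
\item[(c)] $M\le c\,p^2/\log^2p$ and $n\le c\sqrt{pd/\log p}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} For constant $d$, only an $O(1/p)$ fraction of the pairs are edges. Part (a) says that $p^{0.49}$ samples still do not allow us to discard one percent of the pairs safely, even if the parameters on the remaining pairs are then chosen by an oracle. By contrast, if every nonzero partial correlation has magnitude at least $\kappa$, then $O(d\log p/\kappa^2)$ samples identify the graph exactly \cite{MisEtal20}. Our construction hides its information in edges whose partial correlations are arbitrarily small. The conditional mutual information bound of \cite{JogLoh15} assigns almost no cost to such an edge, yet omitting these edges has unbounded cost.

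The next theorem shows that the scale $\sqrt{pd}$ is correct. Let $\widehat\Sigma$ be the empirical covariance matrix, and let $\ell_n(\Theta):=\tr(\widehat\Sigma\Theta)-\log\det\Theta$.

\begin{theorem}
\label{ThmUpper}
Let $\Ts\in\cP_d$, $\delta\in(0,1)$, and $n\ge C\sqrt{pd}$. With probability at least $1-\delta$, the function $\ell_n$ attains its minimum over $\cP_d$, and every minimizer $\widehat\Theta$ satisfies
\[
B(\Ts,\widehat\Theta)\le\frac{Cpd\log(pn)+2\log(1/\delta)}{n}.
\]
\end{theorem}

\noindent\textbf{Remark:} This is the likelihood-based selection rule of \cite[Corollary 2]{JogLoh15}, applied to all graphs of degree at most $d$ and with the Frobenius norm constraint removed. The bound does not depend on any norm of $\Ts$ or its inverse. Theorem~\ref{ThmLower} shows that no guarantee of this kind is possible with substantially fewer samples.

To combine the two theorems, let $n^*(p,d,M)$ be the least $n$ for which there exist an $(n,M)$-procedure and a finite $\beta$ such that $\Prob(KL(\Ts;\Hhat)\le\beta)\ge\frac12$ for every $\Ts\in\cP_d$. The graph of $\widehat\Theta$ has at most $pd/2$ edges, so \eqref{EqCompare} gives the following corollary.

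\begin{corollary}
\label{CorThreshold}
Let $\epsilon$, $c$, $p$, and $d$ be as in Theorem~\ref{ThmLower}. For every $M$ with $pd/2\le M\le(1-\epsilon)\binom p2$,
\[
p^{-\epsilon}\sqrt{pd}\ \le\ n^*(p,d,M)\ \le\ C\sqrt{pd}.
\]
The factor $p^{-\epsilon}$ may be replaced by $c$ if $d\ge p^\epsilon$, and by $c/\sqrt{\log p}$ if $M\le cp^2/\log^2p$.
\end{corollary}

\section{Extensions and counterexamples}
\label{SecExt}

Theorem~\ref{ThmLower} follows from a general statement about linear codes. Let $V\subseteq\R^{p_0}$, with $p_0\le p$, be the kernel of a positive semidefinite matrix of degree at most $\Delta$. Let $J$ be a set of indices such that the coordinate functions $x_a$, $a\in J$, are linearly independent on $V$. We call $(V,J)$ a \emph{$(\Delta,k,\mu)$-code} if, for each $a\in J$, there are linear forms $\phi_{a,1},\dots,\phi_{a,k}$ on $\R^{p_0}$ such that
\begin{itemize}
\item each $\phi_{a,i}$ agrees with $x_a$ on $V$ and involves at most $p/k$ coordinates;
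\item each coordinate occurs in at most $\mu$ of these $k$ forms.
\end{itemize}

\begin{theorem}
\label{ThmCode}
For all $\epsilon,\eta\in(0,1)$ and $\mu\ge1$, there are constants $\gamma>0$ and $d_1$ with the following property. Let $d_1\le d<p$, and suppose there is a $(\Delta,k,\mu)$-code $(V,J)$ of length $p_0\le(1-\eta)p$, with $\Delta\le d/2$ and $k\le\sqrt p$. Then $(n,M)$ is $\epsilon$-hard for degree $d$ whenever
\begin{equation}
\label{EqCodeCond}
n+1\le\gamma k\sqrt d\qquad\text{and}\qquad M+p\le\Big(1-\frac\epsilon3\Big)\binom{|J|}{2}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark:} The idea is as follows. We adjoin variables $v_0,\dots,v_n$ to a Gaussian codeword $x\in V$ and impose, almost exactly, a relation
\[
v_0=w_1v_1+\dots+w_nv_n+\sigma(x_a+x_b).
\]
For small $\sigma$, the $n$ unknown coefficients $w_j$ absorb the information in $n$ samples, so the pair $(a,b)$ is hidden. The square of this relation enters the inverse covariance matrix and would normally give $x_a$ about $n$ neighbors. We avoid this by writing the products $x_av_j$ as $\phi_{a,i}(x)v_j$, with $i$ varying with $j$. Finally, any graph that approximates the distribution must be able to express $(x_a+x_b)^2$ on $V$, and a graph with $M$ edges can do so for at most $M+p$ pairs.

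\begin{example*}
Let $q$ be prime, let $j\ge1$, and fix $g\le q$ directions in the plane $\mathbb F_q^2$. Index the coordinates by $(\mathbb F_q^2)^j$, so that $p_0=q^{2j}$. A check is a set of $q$ points obtained by moving one of the $j$ components along a line in one of the $g$ directions. Let $V$ consist of the vectors that sum to zero on every check.

There are $jgp_0/q$ checks, so we may take $|J|=\dim V\ge(1-jg/q)p_0$. The sum of the squares of the check sums has kernel $V$ and degree at most $jgq$. For a point $a$, choose a direction in each component and apply the corresponding checks in turn. This gives, on $V$,
\[
x_a=(-1)^j\sum_{b\in D_1\times\dots\times D_j}x_b,
\]
where $D_i$ is the chosen line through $a_i$, with $a_i$ removed. The $g^j$ product sets are disjoint, and each has at most $q^j\le p_0/g^j$ elements. Hence $(V,J)$ is a $(jgq,g^j,1)$-code.
\end{example*}

The degree $d_0$ in Theorem~\ref{ThmLower} depends on $\epsilon$. A quadratic number of edges is already necessary for degree three.

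\begin{corollary}
\label{CorCubic}
For every $\epsilon\in(0,\frac12)$, there is a constant $c>0$ depending on $\epsilon$ such that, for all sufficiently large $p$, the pair $(n,M)$ is $2\epsilon$-hard for degree $3$ whenever $n\le p^{1/2-\epsilon}$ and $M\le cp^2$.
\end{corollary}

One might expect a tradeoff to appear once all edges are assumed to have strength at least $\kappa$. For bounded degree, it does not.

\begin{theorem}
\label{ThmStrong}
Let $p$ be even, $0<\kappa\le\frac1{10}$, and $n\le c\log p/\kappa^2$. Let $\Ts=I-\kappa A_\pi$, where $A_\pi$ is the adjacency matrix of a uniformly random perfect matching $\pi$. If $M\le(1-\epsilon)\binom p2$, every $(n,M)$-procedure satisfies $\Prob(\pi\subseteq\Hhat)\le9p^{-1/4}/\epsilon$.
\end{theorem}

Since $O(d\log p/\kappa^2)$ samples give exact recovery \cite{MisEtal20}, a superstructure saves at most a constant factor in this setting when $d$ is fixed.

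\section{Discussion}
\label{SecDisc}

We have shown that, in the worst case over models of bounded degree, a larger superstructure gives almost no reduction in sample size. The threshold is about $\sqrt{pd}$ when no assumption is made on the parameters. It is of order $\log p/\kappa^2$, for fixed $d$, when all edges have strength at least $\kappa$. In both cases it is essentially the same for the sparsest graphs and for graphs that keep $99$ percent of the pairs.

The priors in Theorem~\ref{ThmLower} are very ill-conditioned. This is unavoidable, since a bound on the condition number bounds the misspecification of every graph. It would be interesting to determine the minimax misspecification as a function of the condition number. We also leave open whether the factor $p^{-\epsilon}$ in part (a) can be removed for constant $d$. The KL bound obtained from Theorem~\ref{ThmUpper} loses a factor of $p$ through \eqref{EqCompare}, and we do not know whether this loss is necessary. Finally, the estimator in Theorem~\ref{ThmUpper} searches over all sparse graphs, and we do not know whether its sample size can be attained in polynomial time.

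\appendices

\section{Proof of Theorem~\ref{ThmLower}}

We apply Theorem~\ref{ThmCode}, which is proved in Appendix~\ref{AppCode}, to three codes. Let $\eta=1/\lceil12/\epsilon\rceil$. Constants in this appendix may depend on $\epsilon$.

In parts (a) and (b), the length $p_0$ lies between $(1-2\eta)p$ and $(1-\eta)p$, and $|J|\ge(1-\eta)p_0\ge(1-\epsilon/4)p$. For large $p$, we then have $\binom{|J|}2\ge(1-\epsilon/2)\binom p2$. Since $(1-\epsilon/3)(1-\epsilon/2)>1-\epsilon$, the second condition in \eqref{EqCodeCond} holds for all $M\le(1-\epsilon)\binom p2$.

\subsection*{Part (a)}

We use Gallager's ensemble \cite{Gal62} over the reals. The recovery forms are obtained by expanding checks along a tree, as in \cite{HemEtal15}.

\begin{lemma}
\label{LemRandom}
Let $\mu=3/\eta$. There are integers $g$ and $s$, depending only on $\eta$, such that for every sufficiently large multiple $p_0$ of $s$, there is a $(gs,k,\mu)$-code of length $p_0$ with $|J|\ge(1-\eta)p_0$ and $k=\lfloor p_0^{1/2-4\eta}\rfloor$.
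\end{lemma}

\begin{IEEEproof}
Let $s=g/\eta$, with $g$ so large that
\[
(3\mu)^2\le(gs)^\eta\qquad\text{and}\qquad g-1\ge(gs)^{1/2-\eta}.
\]
Let $j$ be the largest integer with $(gs)^j\le p_0^{1-\eta}$. Take $g$ independent uniform partitions of the coordinates into labeled blocks of size $s$, and let $V$ consist of the vectors that sum to zero on every block. The sum of the squares of the block sums has kernel $V$ and degree at most $gs$. There are $\eta p_0$ blocks, so we may choose $J$ with $|J|=\dim V\ge(1-\eta)p_0$.

Let $A_i$ be the $0$--$1$ matrix that joins distinct coordinates in the same block of partition $i$. Then $A_ix=-x$ on $V$. Let $\mathcal W$ be the set of words $\omega\in\{1,\dots,g\}^j$ in which consecutive letters differ. For large $p_0$,
\[
g^j\ge|\mathcal W|\ge(g-1)^j\ge\big(p_0^{1-\eta}/gs\big)^{1/2-\eta}\ge p_0^{1/2-2\eta}.
\]
For $\omega\in\mathcal W$, the form $\phi_{a,\omega}(x)=(-1)^j(A_{\omega_1}\cdots A_{\omega_j}x)_a$ agrees with $x_a$ on $V$. It involves at most $s^j\le p_0/g^j\le p/k$ coordinates.

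Consider the bipartite incidence graph of coordinates and blocks. If $x_b$ occurs in $\phi_{a,\omega}$, there is a non-backtracking walk of length $2j$ from $a$ to $b$ whose blocks belong to the partitions $\omega_1,\dots,\omega_j$. Different words give different walks. We claim that, with probability tending to one, there are at most $p_0^\eta$ such walks for every $a$ and $b$.

Start with the subgraph consisting of $a$ and $b$ and no edges. Suppose some non-backtracking walk of length $2j$ from $a$ to $b$ uses an edge outside the current subgraph. Follow it from the first such edge until it returns to the subgraph or repeats a vertex, and add this segment to the subgraph. The segment has $l$ distinct new edges and $l-1$ new vertices, for some $1\le l\le2j$. Repeat until all the walks are covered.

We bound the expected number of ways to add $\mu$ segments in succession. Any $f=O(\log p_0)$ prescribed incidences are all present with probability at most $(s/(p_0-f))^f\le2(s/p_0)^f$. For each segment, there are at most $2j(2+2j\mu)^2$ choices for its length and its two ends. There are at most $p_0$ choices for each new coordinate and $gp_0/s$ for each new block, and there are at most $j$ new vertices of each kind. Including a factor $s/p_0$ for each edge, one segment contributes at most
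\[
2j(2+2j\mu)^2\,\frac{s}{p_0}\,(gs)^j=O(p_0^{-\eta}\log^3p_0).
\]
After summing over $a$ and $b$, the expectation is $O(p_0^{2-\eta\mu}\log^{3\mu}p_0)=o(1)$. Fix partitions for which the process always stops after fewer than $\mu$ segments. Each segment increases any degree by at most three. The walks from $a$ to $b$ therefore lie in a subgraph of degree at most $3\mu$, and their number is at most $(3\mu)^{2j}\le(gs)^{\eta j}\le p_0^\eta$. This proves the claim.

Now draw $k$ words independently and uniformly from $\mathcal W$. For fixed $a$ and $b$, the probability that $x_b$ occurs in at least $\mu$ of the forms $\phi_{a,\omega}$ is at most
\[
\big(kp_0^\eta/|\mathcal W|\big)^\mu\le p_0^{-\eta\mu}=p_0^{-3}.
\]
By a union bound, some choice of words works for all $a$ and $b$.
\end{IEEEproof}

Take $d_0\ge\max\{d_1,2gs\}$. Since $4\eta\le\epsilon/3$, the bound $n\le p^{-\epsilon}\sqrt{pd}$ implies $n+1\le\gamma k\sqrt d$ for large $p$. Theorem~\ref{ThmCode} gives part (a).

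\subsection*{Part (b)}

Use the example of Section~\ref{SecExt} with $j=\lceil2/\epsilon\rceil$ and $g=\lfloor\eta q/j\rfloor$. For large $p$, the prime number theorem provides a prime $q$ such that $p_0=q^{2j}$ lies in the required interval. Then $|J|\ge(1-\eta)p_0$ and $\Delta\le q^2\le p^{\epsilon/2}\le d/2$. Moreover, $k=g^j$ lies between a positive constant times $\sqrt p$ and $\sqrt p$. Theorem~\ref{ThmCode} gives part (b).

\subsection*{Part (c)}

Let $q$ be a power of two, and let $J=\mathbb F_q^2$. We compute the sums of $(x_a)_{a\in J}$ over all lines in $q$ directions by a linear circuit. First apply the fast Walsh--Hadamard transform on the additive group of $\mathbb F_q^2$. For a line $U$ through the origin, the sums over the cosets of $U$ are given by an inverse transform of length $q$, applied to the coefficients indexed by the annihilator of $U$. Different annihilators share only the trivial character, whose coefficient we copy along a path. The circuit has bounded fan-in and fan-out and $O(q^2\log q)$ gates.

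Let $V$ be the space of values taken by the inputs and gates. It is the kernel of the sum of the squares of the gate equations, which has bounded degree. For each of the $q$ lines through $a$, the input $x_a$ equals the line sum minus the other inputs on that line. These forms have disjoint supports of size $q$. Choose $q$ so that the length is at most $p/2$ and $q^2$ is of order $p/\log p$. We obtain an $(O(1),q,1)$-code with $|J|=q^2$, and Theorem~\ref{ThmCode} gives part (c).

\section{Proof of Theorem~\ref{ThmUpper}}

Let $m=2pd$ and $r=\lceil\sqrt{2m}\rceil+6$. Throughout, $\cL$ is a linear space of symmetric $p\times p$ matrices that contains $I$ and has dimension at most $m$. Let $\Pi$ be the orthogonal projection onto $\cL$.

We use the theorem of Barvinok and Pataki \cite{Bar95,Pat98}: if $m$ linear equations have a positive semidefinite solution, they have one of rank $\rho$ with $\rho(\rho+1)/2\le m$. The first lemma shows that $2r$ samples dominate all positive semidefinite forms in $\cL$ with a probability that is not too small.

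\begin{lemma}
\label{LemSmallBall}
Let $Z\in\R^{p\times2r}$ have independent standard normal entries. With probability at least $p^{-Cm}$, we have $\|Z\|_F^2\le p^{C}$ and
\[
\langle K,ZZ^T\rangle\ge\tr K\qquad\text{for all }K\in\cL\text{ with }K\succeq0.
\]
\end{lemma}

\begin{IEEEproof}
Write $Z=(Z_1,Z_2)$, with $r$ columns in each part. The matrix $A=\Pi(Z_1Z_1^T-rI)$ satisfies $\E\|A\|_F^2\le2rm$. Let $W\succeq0$ be the negative part of $A+\frac r2I$. Since $(|x|-r/2)_+\le x^2/(2r)$, we have $\E\tr W\le m$. Hence $\tr W\le2m$ with probability at least $\frac12$. Fix such a $Z_1$. For $K\in\cL$ with $K\succeq0$,
\begin{equation}
\label{EqRepair}
\langle K,Z_1Z_1^T+W\rangle=\langle K,rI+A+W\rangle\ge\frac r2\tr K\ge3\tr K.
\end{equation}
By the Barvinok--Pataki theorem, there is a $D\in\R^{p\times r}$ with $\Pi(DD^T)=\Pi(W)$. Since $I\in\cL$, we have $\|D\|_F^2=\tr W\le2m$.

Let $\mathcal Y=\{Y\in\R^{p\times r}:\|\Pi(DY^T+YD^T)\|_F\le2\}$. If $Z_2\in D+\mathcal Y$, then
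\[
\langle K,Z_2Z_2^T\rangle\ge\langle K,W\rangle-2\|K\|_F\ge\langle K,W\rangle-2\tr K,
\]
and \eqref{EqRepair} gives $\langle K,ZZ^T\rangle\ge\tr K$.

The linear map defining $\mathcal Y$ has rank at most $m$ and norm at most $2\sqrt{2m}$. Thus $Y\in\mathcal Y$ whenever a certain set of at most $m$ orthonormal coordinates of $Y$ are all bounded by $1/(2m)$. It follows that $\Prob(Z_2\in\mathcal Y)\ge(c/m)^m$. Since $\mathcal Y=-\mathcal Y$,
\[
\Prob(Z_2\in D+\mathcal Y)=e^{-\|D\|_F^2/2}\,\E\big[\mathbf 1_{\mathcal Y}(Z_2)\cosh\langle D,Z_2\rangle\big]\ge e^{-m}(c/m)^m.
\]
Finally, $m\le2p^2$ and $\Prob(\|Z\|_F^2>p^C)\le2^{pr}e^{-p^C/4}$. For large $C$, this is negligible in comparison with the preceding bound.
\end{IEEEproof}

We next turn this into a bound on the size of a net, and then use the usual bracketing argument for likelihood ratios \cite{WonShe95}. For samples $X_1,\dots,X_n$ from $q_I$, let $\Lambda(\Theta)=\prod_iq_\Theta(X_i)/q_I(X_i)$.

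\begin{lemma}
\label{LemRatio}
Let $\mathcal S=\{\Theta\in\cL:\Theta\succeq I/2\}$. If $n\ge Cr$, then $\E\sup_{\Theta\in\mathcal S}\sqrt{\Lambda(\Theta)}\le(pn)^{Cm}$.
\end{lemma}

\begin{IEEEproof}
Call $\Theta$ and $\Theta'$ close if $e^{-1/n}\Theta\preceq\Theta'\preceq e^{1/n}\Theta$. Let $\{\Theta_i\}$ be a maximal subset of $\mathcal S$ in which no two elements are close. It is countable. Let $E_i$ be the set of $X\in\R^{p\times2r}$ such that
\[
\langle\Theta_i,XX^T\rangle\le p^C\quad\text{and}\quad\langle K,XX^T\rangle\ge\tr(K\Theta_i^{-1})\ \text{ for all }K\in\cL\text{ with }K\succeq0.
\]
Write $P_\Theta$ for the law of $2r$ independent columns with density $q_\Theta$. Lemma~\ref{LemSmallBall}, applied to $\Theta_i^{-1/2}\cL\,\Theta_i^{-1/2}$, gives $P_{\Theta_i}(E_i)\ge p^{-Cm}$.

If $X\in E_i\cap E_j$, then $\tr(\Theta_j\Theta_i^{-1})\le p^C$, and likewise with $i$ and $j$ exchanged. Fix $X$ and an index $i$ with $X\in E_i$. For all $j$ with $X\in E_j$, the matrices $\Theta_i^{-1/2}\Theta_j\Theta_i^{-1/2}$ have eigenvalues in $[p^{-C},p^C]$. They lie in a space of dimension at most $m$, and they are at least $p^{-C}/n$ apart in operator norm, since no two are close. By comparing volumes, there are at most $(3p^{2C}n)^m$ of them. Therefore
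\begin{equation}
\label{EqOverlap}
\sum_iP_I(E_i)\le(pn)^{Cm}.
\end{equation}

If $\Theta\in\mathcal S$ has eigenvalues $\nu_l$, then
\[
\log\int q_\Theta^{3/2}q_I^{-1/2}=\sum_l\Big(\frac34\log\nu_l-\frac12\log\frac{3\nu_l-1}{2}\Big)\le C\,B(I,\Theta).
\]
Indeed, the summand is continuous on $[\frac12,\infty)$, vanishes to second order at $1$, and grows logarithmically at infinity. By H\"older's inequality, $P_{\Theta_i}(E_i)^3\le e^{CrB(I,\Theta_i)}P_I(E_i)$. Combining this with \eqref{EqOverlap} and $n\ge Cr$, we obtain
\begin{equation}
\label{EqSeries}
\sum_ie^{-nB(I,\Theta_i)}\le(pn)^{Cm}.
\end{equation}

Every $\Theta\in\mathcal S$ is close to some $\Theta_i$. With $\Theta_i'=e^{-1/n}\Theta_i$, we then have $q_\Theta\le e^{p/n}q_{\Theta_i'}$ pointwise, and $B(I,\Theta_i')\ge B(I,\Theta_i)-p/(4n)$. Since $\E\sqrt{\Lambda(\Theta_i')}=e^{-nB(I,\Theta_i')}$, the expectation in the lemma is at most $e^p$ times the sum in \eqref{EqSeries}.
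\end{IEEEproof}

We now prove the theorem. Change coordinates so that $\Ts=I$; this preserves likelihood ratios and $B$. There are at most $p^{pd}$ graphs $G$ of degree at most $d$. For each of them, the transformed set $\cP(G)$ and $I$ span a space $\cL_G$ of dimension at most $p+pd/2+1\le m$. By Lemma~\ref{LemRatio} and Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{EqUniform}
\log\Lambda(\Theta)\le Cm\log(pn)+2\log(1/\delta)
\end{equation}
for all $G$ and all $\Theta\in\cL_G$ with $\Theta\succeq I/2$.

Let $\Theta$ be any element of the transformed class $\cP_d$ with $\Lambda(\Theta)\ge1$. A direct computation gives
\[
\log\Lambda\Big(\frac{I+\Theta}2\Big)=\frac12\log\Lambda(\Theta)+nB(I,\Theta)\ge nB(I,\Theta).
\]
Applying \eqref{EqUniform} to $(I+\Theta)/2$ yields the stated bound on $B(I,\Theta)$. The set of such $\Theta$ contains $I$, and it is compact by \eqref{EqSandwich}. Hence the likelihood attains its maximum, and every maximizer satisfies the bound.

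\section{Proof of Theorem~\ref{ThmCode}}
\label{AppCode}

We first record how a Gaussian distribution on a subspace is approximated by nonsingular ones.

\begin{lemma}
\label{LemLift}
Let $\Omega\succeq0$, and let $F$ be symmetric with a positive definite restriction $Q$ to $\ker\Omega$. Let $\xi$ have density proportional to $e^{-Q/2}$ on $\ker\Omega$, and let $\zeta\sim N(0,\Omega^+)$ be independent of $\xi$, where $\Omega^+$ is the pseudoinverse. Then $t\Omega+F\succ0$ for large $t$, and the total variation distance between $q_{t\Omega+F}$ and the law of $\xi+t^{-1/2}\zeta$ tends to zero as $t\to\infty$.
\end{lemma}

\begin{IEEEproof}
Use coordinates adapted to $\ker\Omega\oplus(\ker\Omega)^\perp$, and multiply the second component by $\sqrt t$. The matrix $t\Omega+F$ becomes
\[
\begin{pmatrix}Q&t^{-1/2}F_{12}\\ t^{-1/2}F_{12}^T&\Omega_{22}+t^{-1}F_{22}\end{pmatrix},
\]
which converges to $\operatorname{diag}(Q,\Omega_{22})\succ0$. This limit is the inverse covariance matrix of $(\xi,\zeta)$.
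\end{IEEEproof}

Fix $\beta<\infty$, and let $R=4\beta+2$. Choose an integer $L$ with $(1-\epsilon/3)^L\le\epsilon/3$, and put $\gamma=\eta/(3+4L)$. Choose $d_1\ge4$ so that $2L+2L\mu(\sqrt d+1)\le d/2$ for all $d\ge d_1$.

\subsection*{Step 1: The family of models}

We use $p_0$ vertices for the code. For each of the variables $v_0,\dots,v_n$, we use a path of
\[
T=\Big\lceil\frac{n+2Lp/k}{d-2}\Big\rceil
\]
vertices, called its copies. There are enough vertices, because \eqref{EqCodeCond} and $k\le\sqrt p$ give
\[
(n+1)T\le(n+1)+\frac{2(n+1)^2}{d}+\frac{4Lp(n+1)}{kd}\le(3+4L)\gamma p=\eta p.
\]
The remaining vertices are isolated, and we denote their variables by $z$. Let $\Omega$ be the direct sum of the matrix defining $V$, the Laplacians of the paths, and a zero block. Its kernel is parametrized by $(x,v,z)$, where $x\in V$ and all copies of $v_j$ take the value $v_j$.

Let $a=(a_1,\dots,a_{2L})\in J^{2L}$, and put $y=\sum_i\alpha_ix_{a_i}$, where $\alpha\in\R^{2L}$ will be fixed in Step 2. For $w\in\R^n$ and $\sigma,\lambda>0$, define a positive definite form on $\ker\Omega$ by
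\begin{equation}
\label{EqQ}
Q_{a,w}=\|x\|^2+\|z\|^2+\sum_{j=1}^nv_j^2+\lambda\Big(v_0-\sum_{j=1}^nw_jv_j-\sigma y\Big)^2.
\end{equation}
We extend $Q_{a,w}$ to a sparse form $F_{a,w}$ on $\R^p$ by expanding the square and treating the terms as follows.
\begin{itemize}
\item Squares of variables are placed on the diagonal.
\item A product of two distinct code variables uses the edge between them.
\item A product $v_jv_{j'}$ with $j\ne j'$ uses one edge between a copy of $v_j$ and a copy of $v_{j'}$.
\item A product $x_{a_i}v_j$ is replaced by $\phi_{a_i,l}(x)v_j$, where $l=1+(j\bmod k)$. This uses one edge from each coordinate in $\phi_{a_i,l}$ to a copy of $v_j$.
\end{itemize}
At most $n+2Lp/k$ of these edges meet the copies of $v_j$. We distribute them so that each copy receives at most $d-2$, in addition to its path edges. Including the edges of $\Omega$, a code vertex has degree at most
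\[
\Delta+2L+2L\mu\Big\lceil\frac{n+1}k\Big\rceil\le\frac d2+2L+2L\mu(\sqrt d+1)\le d.
\]
Hence $\Theta_{a,w}:=t\Omega+F_{a,w}$ has degree at most $d$.

To define the prior, draw $a$ uniformly from $J^{2L}$ and, independently, $w\sim N(0,I_n)$. Set $\Ts=\Theta_{a,w}$ if this matrix is positive definite, and $\Ts=I$ otherwise. The parameters $\alpha,\sigma,\lambda,t$ will be chosen in that order, and none of them depends on the procedure.

\subsection*{Step 2: A necessary condition for bounded misspecification}

For a graph $H$, let $\cL_H$ be the space of quadratic forms on $V$ spanned by the squares of the code variables and by the products along edges of $H$ between code vertices. If $H$ has at most $M$ edges, then $\dim\cL_H\le M+p$. Say that $H$ \emph{covers} $a$ if
\[
x_{a_{2i-1}}x_{a_{2i}}\in\cL_H\qquad\text{for }i=1,\dots,L.
\]

For fixed $H$ and $a$, the set of $\alpha$ with $y^2\in\cL_H$ is algebraic. It therefore either has measure zero or equals $\R^{2L}$. In the latter case, $H$ covers $a$, by polarization. There are finitely many pairs $(H,a)$, so we may fix $\alpha$ such that $y^2\in\cL_H$ always implies that $H$ covers $a$.

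We claim that for each $\sigma>0$ and all sufficiently large $\lambda$,
\begin{equation}
\label{EqCover}
\Theta_{a,w}\succ0\ \text{ and }\ B(\Theta_{a,w};H)\le\beta\quad\Longrightarrow\quad H\text{ covers }a,
\end{equation}
simultaneously for all $H$, $a$, $w$, and $t$. To see this, restrict the matrix inequalities in \eqref{EqSandwich} to the subspace of $\ker\Omega$ on which $v=0$ and $z=0$. The hypothesis of \eqref{EqCover} then gives a form $K\in\cL_H$ with
\[
e^{-R}\big(\|x\|^2+\lambda\sigma^2y^2\big)\le K(x)\le e^R\big(\|x\|^2+\lambda\sigma^2y^2\big),\qquad x\in V.
\]
This condition does not involve $w$ or $t$. Suppose it holds for a fixed pair $(H,a)$ along a sequence $\lambda\to\infty$. Dividing by $\lambda\sigma^2$ and passing to a subsequence, we obtain a form in $\cL_H$ between $e^{-R}y^2$ and $e^Ry^2$. Such a form is a positive multiple of $y^2$, so $H$ covers $a$. The claim follows because there are finitely many pairs $(H,a)$.

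Next, we show that a fixed graph $H$ with at most $M$ edges is unlikely to cover $a$. The products $x_bx_{b'}$, for $b\le b'$ in $J$, are linearly independent on $V$. At most $M+p$ of them lie in $\cL_H$, and these account for at most $2(M+p)$ ordered pairs $(b,b')$. By \eqref{EqCodeCond},
\begin{equation}
\label{EqCount}
\Prob(H\text{ covers }a)\le\Big(\frac{2(M+p)}{|J|^2}\Big)^L\le\Big(1-\frac\epsilon3\Big)^L\le\frac\epsilon3.
\end{equation}

\subsection*{Step 3: The samples are almost independent of $a$}

Consider first $n$ samples from the density proportional to $e^{-Q_{a,w}/2}$ on $\ker\Omega$. By \eqref{EqQ}, the vector $x$ is standard Gaussian on $V$, the variables $z,v_1,\dots,v_n$ are independent standard Gaussians, and
\[
v_0=\sum_{j=1}^nw_jv_j+\sigma y+\lambda^{-1/2}g,
\]
for an independent standard normal $g$.

Let $U$ be the $n\times n$ matrix whose rows are the samples of $(v_1,\dots,v_n)$. It is almost surely invertible. Let $\mathbf y\in\R^n$ contain the samples of $y$. Condition on $a$ and on the samples of all variables other than $v_0$. These are independent of $w$, so the vector of samples of $v_0$ has conditional law
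\[
N\big(\sigma\mathbf y,\ UU^T+\lambda^{-1}I\big).
\]
Its total variation distance from $N(0,UU^T+\lambda^{-1}I)$ is at most $\min\{1,\sigma\|U^{-1}\mathbf y\|\}$, for every $\lambda$. By dominated convergence, we may fix $\sigma>0$ so that the expectation of this bound is at most $\epsilon/3$. The joint law of $a$ and the samples is then within $\epsilon/3$ of a law under which $a$ is uniform and independent of the samples. This remains true after we add independent noise $t^{-1/2}\zeta$, with $\zeta\sim N(0,\Omega^+)$, to each sample, since $\Omega$ does not depend on $a$ or $w$.

Now fix $\lambda$ so that \eqref{EqCover} holds. By Lemma~\ref{LemLift} and dominated convergence, we may fix $t$ so that the total variation distance between these noisy samples and $n$ samples from $q_{\Theta_{a,w}}$, averaged over $(a,w)$, is at most $\epsilon/3$. Here we count the distance as $1$ when $\Theta_{a,w}$ is not positive definite.

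If the samples are independent of $a$, then so is the output of any procedure, and \eqref{EqCount} applies. Combining this with \eqref{EqCover} and the two total variation bounds, we conclude that every $(n,M)$-procedure satisfies
\[
\Prob\big(B(\Ts;\Hhat)\le\beta\big)\le\frac\epsilon3+\frac\epsilon3+\frac\epsilon3=\epsilon.
\]

\section{Proof of Corollary~\ref{CorCubic}}

Let $d_0\ge4$ be as in Theorem~\ref{ThmLower}, and let $p'=\lfloor p/d_0\rfloor$. For large $p$ and small $c$, part (a) of that theorem applies to $(n,M)$ on $p'$ vertices with degree $d_0$. Given $\beta$, let $R=4\beta+2$, and draw $\Theta'$ from the prior corresponding to the bound $p'R/4$.

Replace each vertex by a path of $d_0$ copies, and attach at most one of its edges to each copy. Give each of the remaining $p-d_0p'$ vertices diagonal entry $1$. This defines a form $F$ that agrees with $\Theta'\oplus I$ on vectors that are constant along the paths. Let $\Omega$ be the sum of the path Laplacians. Then $\Ts=t\Omega+F$ has degree at most three. As before, we replace it by $I$ if it is not positive definite.

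Given samples from $q_{\Theta'}$, we can produce samples of $\xi+t^{-1/2}\zeta$ as in Lemma~\ref{LemLift} without knowing $\Theta'$. For large $t$, they are within $\epsilon$ of samples from $q_{\Ts}$ in average total variation distance, where the distance again counts as $1$ in the exceptional case. Apply an $(n,M)$-procedure to them. In its output $\Hhat$, identify the copies of each vertex and delete the remaining vertices, obtaining a graph $\Hhat'$ with at most $M$ edges.

If $B(\Ts;\Hhat)\le\beta$, restrict \eqref{EqSandwich} to vectors that are constant along the paths and zero elsewhere. This gives $B(\Theta';\Hhat')\le p'R/4$, an event of probability at most $\epsilon$. Adding the simulation error proves the corollary.

\section{Proof of Theorem~\ref{ThmStrong}}

For a pair $e=\{a,b\}\notin\pi$, let $\pi^e$ be obtained from $\pi$ by matching $a$ with $b$ and matching their former partners with each other. Write $q_\pi$ for the density with inverse covariance matrix $\Theta_\pi=I-\kappa A_\pi$, and let $\Lambda_e=\prod_{i=1}^nq_{\pi^e}(X_i)/q_\pi(X_i)$. We have
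\[
\int\frac{q_\pi^2}{q_{\pi^e}}=\frac{\det\Theta_\pi}{\sqrt{\det\Theta_{\pi^e}\,\det(2\Theta_\pi-\Theta_{\pi^e})}}\le e^{C\kappa^2}.
\]
Indeed, only four coordinates contribute, and on these each matrix differs from $I$ by a matrix of trace zero and norm at most $3\kappa$. For small $c$, Markov's inequality gives $\Prob(\Lambda_e<p^{-1/2}\mid\pi)\le p^{-1/4}$.

Let $S$ be the event $\pi\subseteq\Hhat$. Since $\Hhat$ omits at least $\epsilon\binom p2$ pairs,
\begin{equation}
\label{EqSwitch}
\E\Big[\mathbf 1_S\sum_{e\notin\Hhat}\Lambda_e\Big]\ge p^{-1/2}\binom p2\big(\epsilon\,\Prob(S)-p^{-1/4}\big).
\end{equation}
By a change of measure and the uniformity of $\pi$, the left side equals the expected number of pairs $(\pi_0,e)$ with $\pi_0\subseteq\Hhat$, $e\notin\Hhat$, and $\pi_0^e=\pi$. If such a pair exists, then $\pi$ has at most two edges outside $\Hhat$. There are then at most two choices for $e$, at most $p/2$ for the other new edge, and two for the way their endpoints were matched in $\pi_0$. Hence the left side of \eqref{EqSwitch} is at most $2p$. It follows that $\epsilon\,\Prob(S)\le p^{-1/4}+8p^{-1/2}\le9p^{-1/4}$.

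\end{document}
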